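# Testing many convex hypotheses: improving the logarithmic factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goldenshluger, Juditsky and Nemirovski test $M$ convex hypotheses, up to an arbitrary closeness relation, with $O(\ln M)$ times as many observations as the best possible test. We improve this factor for i.i.d. observations in all three of their basic schemes, with no restriction on the dimension. It becomes $O(\sqrt{\ln M})$ in the Gaussian scheme and $O((\ln M)^{2/3})$ in the Poisson and Discrete schemes. In the last two it is also $O(\sqrt{\ln M})$ when the ratios of intensities or probabilities are bounded. The test is randomized and accesses the hypotheses through Euclidean projections. Its running time is polynomial in $M$, the dimension, the sample size, the magnitude of the parameters and the inverse risk. In this oracle model the order $\sqrt{\ln M}$ is optimal: even for a fixed large $M$, doing better requires a number of projections exponential in the dimension.

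## 1. Introduction

♠ We start from two results of Goldenshluger, Juditsky and Nemirovski [1, 2]. In both, an i.i.d. sample is observed in a "good" observation scheme (o.s.), such as the Gaussian, Poisson or Discrete one. Each hypothesis places the parameter in a convex compact set, and $\epsilon<1/4$.

**Theorem A.** *If two such hypotheses can be decided with risk $\epsilon$ from $\bar K$ observations, then a test computed by convex optimization has risk at most $\epsilon$ once*
$$K\ge \frac{2\ln(1/\epsilon)}{\ln(1/\epsilon)-2\ln 2}\,\bar K .$$

**Theorem B.** *For $M$ hypotheses, decided up to a given closeness relation, the same holds once*
$$K\ge \frac{2\ln(M/\epsilon)}{\ln(1/\epsilon)-2\ln 2}\,\bar K .$$

♠ **Similarity.** Both results are operational. They make no structural assumption beyond convexity, and they compare an efficiently computable test with all tests.

♠ **Difference.** At a fixed risk, A loses a constant and B loses $\ln M$. Two convex hypotheses are about as hard as their hardest pair of distributions. With more hypotheses the hard case may be a mixture, which pairwise detectors do not see.

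Theorem B is the route by which the theory handles nonconvex problems, including unions of convex sets, nonlinear functionals and aggregation [2–4]. Its factor therefore measures how far the operational approach extends beyond convexity.

♣ **Contents.** We replace $\ln M$ by a smaller power of $\ln M$ for every closeness relation. We also determine the best power in the Gaussian scheme, and in the other two schemes under bounded ratios. Section 2 states the results and shows that the usual calculus of detectors cannot deliver them. Section 3 builds the test, and Section 4 applies it to estimation. The remaining proofs are in the Appendix.

♣ **Earlier work.** Combining pairwise tests of convex sets by a union bound goes back to Le Cam and Birgé [5, 6]. We know of no published efficient test that improves the order in Theorem B for general convex hypotheses. Several of our ingredients are borrowed:

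- the PAC-Bayesian inequality [7];
- sequential weighting followed by averaging [8], and averaging of evidence over data splits [9];
- the removal of correlations by conditioning [10];
- the solution of games by no-regret algorithms [11, 12].

A square-root saving from reusing observations is also familiar in adaptive data analysis [13]. The lower bound uses quadratic tests [14], random coding [15] and a resisting oracle [16]. The new parts are the test itself, the alternative behind it (Proposition 4), and the chain of convex sets in the lower bound.

## 2. Situation and main results

♣ **Situation.** The observations are i.i.d., in one of three schemes.

- **Gaussian:** $\omega\sim\mathcal N(\mu,I_d)$ with $\mu\in[-R,R]^d$.
- **Poisson:** $\omega$ has independent entries $\omega_a\sim\mathrm{Poisson}(\mu_a)$ with $\mu\in[0,R]^d$.
- **Discrete:** $\omega\in\{1,\dots,d\}$ has distribution $\mu$, and $R=1$.

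We are given nonempty convex compact sets $X_1,\dots,X_M$, $M\ge2$, defining hypotheses $H_i:\mu\in X_i$. We are also given a symmetric reflexive relation of *closeness* between hypotheses. Hypotheses that are not close are *far*.

A test accepts a subset of the hypotheses. Its *risk* is at most $\epsilon$ if, for every $i$ and $\mu\in X_i$, with probability at least $1-\epsilon$ it accepts $H_i$ and rejects all hypotheses far from $H_i$. *Colour inference* is the case where closeness is an equivalence relation.

A *query* returns the Euclidean projection of a chosen point onto a chosen $X_i$. Running time counts queries, operations on real numbers and random draws.

In the Poisson and Discrete schemes, let $\kappa\in[1,\infty]$ be a known bound such that $\mu_a\le\kappa\nu_a$ for all $a$ and all $\mu,\nu\in\bigcup_iX_i$. The value $\kappa=\infty$ imposes no restriction. Put
$$
\rho=\begin{cases}\sqrt{\ln M}, & \text{Gaussian o.s.},\\[2pt]
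\min\big\{(\ln M)^{2/3},\ \sqrt{(1+\ln\kappa)\ln M}\big\}, & \text{Poisson and Discrete o.s.}\end{cases}
$$

♠ **Main Theorem.** *There is an absolute constant $C$ with the following property. Given $K$ and $\epsilon\in(0,1/5]$, there is a randomized test $\mathcal T$ on $K$ observations, with running time polynomial in $M,d,K,R,1/\epsilon$, such that:*

*(i) whenever $\mu\in X_i$, it accepts $H_i$ with probability at least $1-\epsilon$;*

*(ii) if some test, efficient or not, has risk at most $1/5$ with $\bar K$ observations, and*
$$K\ge C\,[\rho+\ln(1/\epsilon)]\,\bar K,$$
*then the risk of $\mathcal T$ is at most $\epsilon$.*

**Note.** The test need not know $\bar K$. By (i), its answer can be trusted whenever the accepted hypotheses turn out to be pairwise close.

In the setting of Theorem B, we obtain a factor $O(\rho)$ at every risk level $\epsilon\le1/5$. Use $\mathcal T$ when $\ln(1/\epsilon)\le\rho$. Otherwise the factor in Theorem B is already $O(1+\ln M/\rho)=O(\rho)$.

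♠ **Theorem 2 (lower bound).** *There are absolute constants $c,C,M_0>0$ such that the following holds in each of the three schemes. For all $M\ge M_0$ and $Q\ge1$ there are an integer $\bar K$ and a family of two-colour problems with $M$ hypotheses, with $d\le C\ln(MQ)$, with $R,\bar K\le d^C$, and with $\kappa\le3$ in the Poisson and Discrete cases, such that:*

*(i) every problem in the family has a test of risk at most $1/5$ with $\bar K$ observations;*

*(ii) a test that knows the family, makes at most $Q$ queries and uses at most $c\sqrt{\ln M}\,\bar K$ observations has risk at least $1/3$ on some problem in the family.*

Thus, at constant risk, the best factor achievable with polynomially many queries is $\Theta(\sqrt{\ln M})$ in the Gaussian scheme. The same is true in the other two schemes for any fixed bound $\kappa\ge3$. For unrestricted $\kappa$ we fall short of a complete answer: the best exponent lies in $[1/2,2/3]$. Our absolute constants are large, and we have not tried to optimize them.

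♣ **Why detectors do not suffice.** The tests of Theorem B remain valid for *quasi-stationary* observations [2]. There the conditional law of $\omega_t$ has a parameter $\mu_t\in X_i$ that may depend on the past. The following variant of Littlestone's tree argument [17] shows that this robustness costs a full logarithm.

**Proposition 3.** *For $M=2^h+1$ there is a two-colour problem in the Discrete o.s. that can be solved with risk $1/8$ from four i.i.d. observations. Every test valid for quasi-stationary observations has risk at least $1/2$ on it with $h$ observations.*

*Proof.* The alphabet consists of the binary strings of lengths $1,\dots,h$. The first colour has one set $X_b$ for each $b\in\{0,1\}^h$, consisting of all distributions on the prefixes of $b$. The second colour has a single set, consisting of the distributions that give equal mass to any two strings differing only in the last bit.

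Choose the first colour if all observations are prefixes of a longest one. This is always right under the first colour. Under the second, the last bits are independent and uniform given the other bits, so four observations pass with probability at most $1/8$.

Now let the observations be the successive prefixes of a uniformly random $b$. Given $b$, this sequence is quasi-stationary under $X_b$. It is also quasi-stationary under the second colour, since each step appends a fair bit. ∎

Any improvement in this scheme must therefore exploit stationarity. Our test does so by reordering the sample.

## 3. The test in the Discrete scheme

Appendix A.3 reduces the other two schemes to this one.

Write $z=(i,j)$ for an ordered far pair and $z^*=(j,i)$ for its reverse. Let $N$ be the number of such pairs; we may assume $N>0$. Vectors in $\mathbb R^d$ are viewed as functions on the alphabet. Set
$$
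L=2\ln M\ge\max\{1,\ln N\},\qquad \Lambda=2+\ln\kappa,\qquad n=\lfloor K/2\rfloor,
$$
$$
\gamma=\frac{2^{-11}}{\bar K},\qquad \lambda=\frac{\gamma n}{2L}.
$$
We take for $\bar K$ the largest integer allowed by the inequality in the Main Theorem, since a test can always ignore observations. If that integer is zero, we accept everything.

### 3.1 Alarms and scores

♣ An *alarm system* is a collection of vectors $(u_z,v_z)$ such that, for every $i$ and every distribution $\mu$, an i.i.d. sample from $\mu$ satisfies
$$
\mathbf E\exp\Big\{\max_{j\text{ far from }i}\ \sum_{s=1}^n\big[u_{ij}(\omega_s)-\langle\mu,v_{ij}\rangle\big]\Big\}\le1. \tag{1}
$$
The associated functions
$$f_{ij}=u_{ij}-\max_{\mu\in X_i}\langle\mu,v_{ij}\rangle$$
measure evidence against $H_i$. Alarm systems form a convex set containing zero.

**Observation I.** *Let $P_z$ and $P$ be distributions on a finite set, let $b_z\ge \mathrm{KL}(P_z\|P)$, and let $h_{iw}\in[-\frac12,\frac12]^d$. Then*
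$$
u_z=\mathbf E_{w\sim P_z}h_{iw}-b_z/n,\qquad v_z=\mathbf E_{w\sim P_z}\big[h_{iw}+h_{iw}^2\big] \tag{2}
$$
*is an alarm system.*

*Proof.* Put $A_w=\sum_s[h_{iw}(\omega_s)-\langle\mu,h_{iw}+h_{iw}^2\rangle]$. Since $e^h\le1+h+h^2$ for $|h|\le\frac12$, we have $\mathbf Ee^{A_w}\le1$. The variational formula for relative entropy gives, for all $j$ at once,
$$\mathbf E_{w\sim P_{ij}}A_w-b_{ij}\le\ln\mathbf E_{w\sim P}\,e^{A_w}.$$
Exponentiate and take expectations. ∎

The choice $w=z$ is the union bound and costs $\ln N$. The saving will come from messages $w$ that carry much less information about $z$.

♣ Let $p_z=p_{z^*}>0$ be weights with $\sum_zp_z\le1$. A *score system for $p$* is a collection of vectors $\phi_z=\phi_{z^*}$ with
$$
\phi_z\ge-\ln2,\qquad \sum_zp_ze^{\phi_z(a)}\le1\quad\text{for all }a. \tag{3}
$$
Score systems also form a convex set containing zero.

**Observation II.** *Start from $p^1_z=1/N$. At step $t$ choose a score system $\phi^t$ for $p^t$, and put $p^{t+1}_z=p^t_ze^{\phi^t_z(\omega_t)}$. Then, for every data sequence and every $z$,*
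$$
\sum_{t=1}^n\phi_z^t(\omega_t)\le L,\qquad |\phi_z^t|\le n+L. \tag{4}
$$

Indeed, the sum equals $\ln(Np_z^{n+1})$, and $2^{-n}/N\le p_z^t\le1$.

### 3.2 The alternative

The central fact is that every symbol either increases the weight of a pair or counts against one of its two members.

♠ **Proposition 4.** *Assume that some test has risk at most $1/4$ with $\bar K$ observations, and that*
$$
r:=n/\bar K\ \ge\ 2^{11}\min\{L^{2/3},\sqrt{\Lambda L}\}. \tag{5}
$$
*Then for all weights $p$ as above there are a score system and an alarm system with*
$$
\lambda\phi_z(a)+\tfrac12\big[f_z(a)+f_{z^*}(a)\big]\ge\gamma\qquad\text{for all }z,a. \tag{6}
$$
*When $\min_zp_z\ge2^{-n}/N$, a randomized algorithm finds them in polynomial time. It returns $\phi$ exactly and $f$ to accuracy $\gamma/16$, with failure probability $\delta_0$, at a cost polynomial in $\ln(1/\delta_0)$.*

*Without the assumption, the algorithm still defines a score system and an alarm system, with the same accuracy guarantee, but (6) may fail.*

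The proof is in Appendices A.1 and A.2. It also explains the two exponents. If one observation carries more than about $L/n$ nats about $z$, the scores give (6). Otherwise a detector can be selected by a message of about $\Lambda L/r$ nats, or in general of about $(L/r)^2$ nats. The alarm system can afford about $r$ nats.

### 3.3 The test and its risk

♠ **Strategy.** Repeat the following independently, a polynomial number of times.

1. Put $2n$ of the observations in a uniformly random order $\omega_1,\dots,\omega_{2n}$.
2. For $t=1,\dots,n$, obtain $(\phi^t,f^t)$ from Proposition 4 for the weights $p^t$. Update the weights with $\omega_t$ as in Observation II.
3. Evaluate the alarms on the other half:
$$S_z=\frac1n\sum_{t=1}^n\sum_{s=n+1}^{2n}f^t_z(\omega_s).$$

Let $\bar S_z$ be the average over the repetitions. **Reject $H_i$ if the computed value of some $\bar S_{ij}$ is at least $n\gamma/4$.**

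**Proof of the Main Theorem in the Discrete o.s.** Choose $\delta_0$ so that all calls to the algorithm succeed, except with probability $\epsilon/4$. The computed values of $\bar S_z$ are then within $n\gamma/16$ of the exact ones.

*The true hypothesis survives.* Let $\mu\in X_i$. In each repetition the reordered sample is i.i.d., and the alarm systems are independent of its second half. Their average over $t$ is again an alarm system, so $\mathbf E\exp\{\max_jS_{ij}\}\le1$. By convexity the same bound holds for $\bar S$.

Hence $\max_j\bar S_{ij}\ge3n\gamma/16$ has probability at most $e^{-3n\gamma/16}$. This is at most $\epsilon/4$ when $C$ is large enough, which proves (i).

*No far pair survives.* Assume the premise of (ii), so that (5) holds for large $C$. Fix the data and put
$$Y_z=\frac1n\sum_{t=1}^n\sum_{s=n+1}^{2n}\phi^t_z(\omega_s).$$
Given the first $t-1$ reordered observations, $\omega_t$ has the same distribution as each $\omega_s$ with $s>n$. Therefore, by (4),
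$$
\mathbf E[Y_z\mid\text{data}]=\mathbf E\Big[\sum_{t=1}^n\phi^t_z(\omega_t)\ \Big|\ \text{data}\Big]\le L .
$$
Also $|Y_z|\le n(n+L)$. By Hoeffding's inequality, polynomially many repetitions ensure that all the averages $\bar Y_z$ are at most $5L/4$, except with probability $\epsilon/4$.

Summing (6) now gives
$$
\tfrac12(\bar S_z+\bar S_{z^*})\ge n\gamma-\lambda\bar Y_z\ge\tfrac38n\gamma .
$$
So at least one member of every far pair is rejected. Since the true hypothesis is accepted, all hypotheses far from it are rejected. ∎

## 4. Application: estimating a functional on a union of convex sets

♣ **Situation.** A map $F$ sends $X=\bigcup_{i=1}^MX_i$ into a metric space. We know points $y_i$ such that $F$ stays within distance $\delta$ of $y_i$ on $X_i$.

For example, a linear form with range of length $D$ on a union of $M'$ convex sets fits this description after slicing, with $M\le M'\lceil D/2\delta\rceil$.

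♠ **Corollary 5.** *Suppose some estimate based on $\bar K$ observations has error at most $\delta$ with probability at least $4/5$, for every $\mu\in X$. Then an estimate based on $K\ge C[\rho+\ln(1/\epsilon)]\bar K$ observations has error at most $5\delta$ with probability at least $1-\epsilon$. Given the distances between the $y_i$, it has the running time stated in the Main Theorem.*

*Proof.* Call $H_i$ and $H_j$ close when $\mathrm{dist}(y_i,y_j)\le4\delta$. Accepting every $H_i$ with $y_i$ within $2\delta$ of the given estimate is a test of risk at most $1/5$. Run $\mathcal T$ and report $y_j$ for any accepted $H_j$. ∎

## Appendix: proofs

We use
$$
\Delta(\mu,\nu)=\sum_a\frac{(\mu_a-\nu_a)^2}{\mu_a+\nu_a},\qquad \mathsf H^2(\mu,\nu)=\sum_a(\sqrt{\mu_a}-\sqrt{\nu_a})^2,
$$
with $0/0=0$. Both functions are jointly convex, and $\mathsf H$ is a metric. We need the standard bounds
$$\mathsf H^2\le\min\{\Delta,\mathrm{KL}\},\qquad \mathrm{TV}(\mu^{\otimes k},\nu^{\otimes k})\le\sqrt{k\,\mathsf H^2(\mu,\nu)}.$$
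We also use $\mathrm{KL}(\mu\|\nu)\le(2+\ln\kappa)\,\mathsf H^2(\mu,\nu)$ when $\mu\le\kappa\nu$ [18, Lemma 5].

### A.1 A good response to every configuration

Consider a game. One player chooses a *configuration*, consisting of:

- a positive probability distribution $\pi_z=\pi_{z^*}$ on far pairs;
- distributions $q_z=q_{z^*}$ on the alphabet;
- points $\mu_z\in X_i$ for each $z=(i,j)$.

The other player chooses a score system and an alarm system, and receives
$$
\mathrm{Pay}=\mathbf E_{z\sim\pi}\big[\langle q_z,\lambda\phi_z+u_z\rangle-\langle\mu_z,v_z\rangle\big].
$$
We show that, under the assumptions of Proposition 4, **every configuration has a response with $\mathrm{Pay}\ge2\gamma$.**

Put $\bar q=\mathbf Eq_z$, $\bar\mu=\mathbf E\mu_z$ and $I=\mathbf E\,\mathrm{KL}(q_z\|\bar q)$.

**Step 1: responding with scores.** Suppose $I\ge8L/n$. Take $u=v=0$ and
$$
\phi_z(a)=\ln\Big(\frac12+\frac{\pi_zq_z(a)}{2p_z\bar q(a)}\Big),
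$$
with $\phi_z(a)=0$ when $\bar q(a)=0$. This satisfies (3). Concavity of the logarithm gives
$$
\mathbf E\langle q_z,\phi_z\rangle\ge\tfrac12\Big[I+\sum_z\pi_z\ln(\pi_z/p_z)\Big]\ge I/2.
$$
Thus $\mathrm{Pay}\ge\lambda I/2\ge2\gamma$.

From now on we assume $\bar KI<8L/r$ and take $\phi=0$.

**Step 2: responding with a message.** Given $z=(i,j)$, draw a message $w\sim P_z$. Define
$$
q_{iw}=\mathbf E[q_z\mid i,w],\qquad \mu_{iw}=\mathbf E[\mu_z\mid i,w],\qquad \Delta_*=\mathbf E\,\Delta(q_{iw},\mu_{iw}).
$$
By convexity, $\mu_{iw}\in X_i$.

Apply (2) with
$$h_{iw}=\frac12\,\frac{q_{iw}-\mu_{iw}}{q_{iw}+\mu_{iw}},$$
setting $h_{iw}=0$ for pairs $(i,w)$ that cannot occur. For any reference law $P'$ we may take
$$
P=\tfrac12P'+\tfrac1{2N}\sum_zP_z,\qquad b_z=\ln2+\min\{\mathrm{KL}(P_z\|P'),L\}.
$$
The payoff is
$$
\mathrm{Pay}=\mathbf E\big[\langle q_{iw}-\mu_{iw},h_{iw}\rangle-\langle\mu_{iw},h_{iw}^2\rangle\big]-\frac{\mathbf Eb_z}{n}\ \ge\ \frac{\Delta_*}4-\frac{\mathbf Eb_z}n. \tag{7}
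$$
It is therefore enough to find a message with
$$
\Delta_*\ge\frac1{128\bar K},\qquad \mathbf Eb_z\le2^{-10}r. \tag{8}
$$

**Step 3: using the assumed test.** Let $\tau_i$, a function of $\bar K$ observations, be the probability that the assumed test accepts $H_i$ and rejects everything far from it. Its mean is at least $3/4$ under every $\mu\in X_i$. For a far pair, $\tau_i+\tau_j\le1$ pointwise.

Given $z$, let $x_1,x_2,\ldots$ be i.i.d. from $q_z$. Independently, let $y_1,y_2,\ldots$ be i.i.d. from $\mu_z$. Write $x^m=(x_1,\dots,x_m)$. The symmetry of $\pi$ and $q$ gives
$$
\mathbf E\tau_i(x^{\bar K})\le\tfrac12,\qquad \mathbf E\tau_i(y^{\bar K})\ge\tfrac34. \tag{9}
$$

**Lemma 6.** *For some multiple $m$ of $\bar K$ with $0\le m\le32\bar K^2I$, the message $w=x^m$ has $\Delta_*\ge1/(64\bar K)$.*

*Proof.* Let $E_m$ be the Shannon entropy of $x_{m+1}$ given $(i,x^m)$. By exchangeability, $E_m$ is nonincreasing. It lies between the entropy of $x_1$ given $z$ and the entropy of $x_1$, so its total decrease is at most $I$.

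Put $J=\lfloor32\bar KI\rfloor+1$. Some $m\in\{0,\bar K,\dots,(J-1)\bar K\}$ satisfies $E_m-E_{m+\bar K}\le I/J$.

Given $(i,x^m)$, each of the next $\bar K$ variables has law $q_{iw}$. The expected relative entropy of their joint law with respect to $q_{iw}^{\otimes\bar K}$ equals
$$
\sum_{k=0}^{\bar K-1}(E_m-E_{m+k})\le\bar KI/J\le\tfrac1{32}.
$$
By Pinsker's inequality, the expected total variation distance is at most $1/8$.

Replacing $q_{iw}^{\otimes\bar K}$ by $\mu_{iw}^{\otimes\bar K}$ costs at most $\sqrt{\bar K\Delta_*}$ more. Since $\mu_{iw}\in X_i$, the first inequality in (9) gives
$$\tfrac12\ge\tfrac34-\tfrac18-\sqrt{\bar K\Delta_*}.\qquad∎$$

**Lemma 7.** *The message $w=(x^{2\bar K},y^{2\bar K})$ has $\Delta_*\ge1/(128\bar K)$.*

*Proof.* For $s\in[0,1]$, let $\xi_k$ equal $y_k$ with probability $s$ and $x_k$ otherwise, using independent coins. Put $\psi(s)=\mathbf E\tau_i(\xi^{\bar K})$. By (9), $\psi(1)-\psi(0)\ge1/4$.

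For $k\ge\bar K$, let $U_k$ be the average of $\tau_i$ over all ordered $\bar K$-tuples drawn without replacement from $\xi^k$. Then $\psi(s)=\mathbf EU_k$.

Given $z$, the sequence $U_k$ is a reverse martingale with values in $[0,1]$. Its increments are orthogonal, and their second moments sum to at most $1/4$. For each fixed $s\in(0,1)$ we can thus choose $k\in(\bar K,2\bar K]$ with
$$\mathbf E(U_k-U_{k-1})^2\le\frac1{4\bar K}.$$

Let $q'$ and $\mu'$ be the conditional means of $q_z$ and $\mu_z$ given $(i,\xi^{k-1})$. Differentiate the product law with this $k$ held fixed, and use the symmetry of $U_k$:
$$
\psi'(s)=k\,\mathbf E\sum_a\big(\mu'(a)-q'(a)\big)\big[U_k(\xi^{k-1},a)-U_{k-1}\big].
$$
Subtracting $U_{k-1}$ is allowed because $\mu'-q'$ has total mass zero.

The conditional law of $\xi_k$ is $(1-s)q'+s\mu'$, which is at least $\min\{s,1-s\}(q'+\mu')$. Cauchy–Schwarz yields
$$
|\psi'(s)|\le2\bar K\sqrt{\frac{\mathbf E\Delta(q',\mu')}{\min\{s,1-s\}}}\;\sqrt{\frac1{4\bar K}}
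\le\sqrt{\frac{\bar K\Delta_*}{\min\{s,1-s\}}}.
$$
The last step uses the convexity of $\Delta$, since $\xi^{k-1}$ is obtained from $w$ by independent randomization. Integrating over $s$ gives $1/4\le2\sqrt2\sqrt{\bar K\Delta_*}$. ∎

**Step 4: the cost of the message.** There are two cases in (5).

*Case $r\ge2^{11}L^{2/3}$.* Use Lemma 6 with $P'=\bar q^{\otimes m}$. Then
$$
\mathbf Eb_z\le1+mI\le1+2^{11}L^2/r^2\le2L^{2/3}\le2^{-10}r,
$$
so (8) holds.

*Remaining case.* Here $r\ge2^{11}\sqrt{\Lambda L}$ and $\Lambda\le L$. Put $D=\mathbf E\Delta(q_z,\mu_z)$.

If $D\ge8\gamma+8L/n$, use the message $w=z$. It has $\Delta_*=D$ and $b_z\le2L$, so (7) gives $\mathrm{Pay}\ge2\gamma$.

Otherwise $\bar KD\le2^{-8}+8L/r$. We have $\mu_z\le\kappa\bar\mu$. The triangle inequality for $\mathsf H$ along $\mu_z,q_z,\bar q,\bar\mu$, together with convexity, gives
$$
I':=\mathbf E\,\mathrm{KL}(\mu_z\|\bar\mu)\le\Lambda\,\mathbf E\,\mathsf H^2(\mu_z,\bar\mu)\le3\Lambda(2D+I).
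$$
Use Lemma 7 with $P'=\bar q^{\otimes2\bar K}\otimes\bar\mu^{\otimes2\bar K}$. Then
$$
\mathbf Eb_z\le1+2\bar K(I+I')\le1+\frac\Lambda{16}+\frac{152\Lambda L}r\le2\sqrt{\Lambda L}\le2^{-10}r.
$$
Again (8) holds. This proves the claim about responses.

### A.2 Computing the systems: end of the proof of Proposition 4

For a response $(\phi,u,v)$ and an unordered pair $\{z,z^*\}$, $z=(i,j)$, define the affine function
$$
G_z(q,\mu,\nu)=\big\langle q,\lambda\phi_z+\tfrac12(u_z+u_{z^*})\big\rangle-\tfrac12\langle\mu,v_z\rangle-\tfrac12\langle\nu,v_{z^*}\rangle .
$$
Its domain is the product of the probability simplex, $X_i$ and $X_j$. Its minimum is the minimum over $a$ of the left side of (6). Moreover, $\mathrm{Pay}=\mathbf E\,G_z(q_z,\mu_z,\mu_{z^*})$.

Appendix A.1 uses only polynomially many candidate responses:

- the score response;
- the message $w=z$;
- the messages $x^m$ with $m\le256\bar K^2L/n$;
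- the message of Lemma 7.

Their entries are polynomially bounded. Each $b_z$ is explicit, and each $h_{iw}$ is computed by Bayes' formula over at most $M$ indices. By sampling $w$, we can therefore estimate all entries of $u,v$ within $\delta=\gamma/100$, in polynomial time and with exponentially small failure probability. The estimated functions $G_z$ are then accurate within $2\delta$.

Play the game repeatedly. In each round, respond with the candidate of largest estimated payoff, which is at least $2\gamma-2\delta$. Then update the configuration, using the estimated functions:

- for each unordered pair, update $(q_z,\mu_z,\mu_{z^*})$ by projected online gradient descent on $G_z$;
- update the distribution on unordered pairs by exponential weights, with losses $G_z(q_z,\mu_z,\mu_{z^*})$.

After $J$ rounds, gradient descent has average regret $O(D_0B_0/\sqrt J)$, where $D_0$ bounds the diameter and $B_0$ the gradients [12]. Exponential weights has average regret $O(B_1\sqrt{\ln N/J})$, where $B_1$ bounds the losses [11]. Polynomially many rounds make both at most $\delta$.

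Adding the two regret bounds shows that the average of the estimated $G_z$ is at least $2\gamma-4\delta$, for every pair and throughout its domain. The average of the exact responses consists of a score system and an alarm system. Its functions $G_z$ are at least $2\gamma-6\delta\ge\gamma$, which is (6).

It remains to evaluate $\max_{\mu\in X_i}\langle\mu,v\rangle$. The projection of $tv$ onto $X_i$ maximizes $\langle\mu,v\rangle-\|\mu\|_2^2/(2t)$. One query with large $t$ thus gives the maximum within $\delta$. The total error in $f$ is at most $3\delta\le\gamma/16$.

The assumptions of Proposition 4 were used only to bound the payoff from below, which justifies its last sentence. ∎

### A.3 The Poisson and Gaussian schemes

*Poisson to Discrete.* For an integer $\theta\ge2dR$, define a distribution on $\{0,1,\dots,d\}$ by
$$\tilde\mu_a=\mu_a/\theta\quad(a\ge1),\qquad \tilde\mu_0=1-\|\mu\|_1/\theta.$$
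Compare the counts of $1,\dots,d$ in $\theta k$ draws from $\tilde\mu$ with the sum of $k$ Poisson observations. Each draw is within total variation distance $(\|\mu\|_1/\theta)^2$ of a Poisson vector with mean $\mu/\theta$. The two count vectors are therefore within distance $k(dR)^2/\theta$.

Counts are sufficient in both schemes, so each sample can be simulated from the other with this error. The new ratio bound is $\max\{\kappa,2\}$.

*Gaussian to Poisson.* For $\beta\ge\max\{1,4R^2\}$, use the intensities $\beta+\sqrt\beta\,\mu_a$. Their ratio bound is $3$.

Let $V$ be uniform on $[-\frac12,\frac12)$. By the local limit theorem, $\mathrm{Poisson}(t)+V$ is within total variation distance $O(t^{-1/2})$ of $\mathcal N(t,t)$. Hence, if $Y_a$ is the total count in $k$ observations, then $(Y_a+V_a-k\beta)/\sqrt\beta$ is within distance $O((1+R)/\sqrt\beta)$ of $\mathcal N(k\mu_a,k)$.

The last law is that of the sufficient statistic in the Gaussian scheme. Rounding reverses the transformation. So each sample can be simulated from the other with error $O(d(1+R)/\sqrt\beta)$.

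*Conclusion.* Choose $\beta$ and then $\theta$ polynomially large, so that the total error is at most $\epsilon/4\le1/20$ for all $k\le K$.

A test of risk $1/5$ with $\bar K$ original observations gives a test of risk $1/4$ with $\theta\bar K$ Discrete observations, which is what Section 3 requires. Our $K$ observations supply $\theta K$ Discrete ones. Apply Section 3 with risk $\epsilon/2$.

Both changes of parameter are affine. They preserve convexity, and the gradient steps and linear maximizations of A.2 can be performed in the original parameter, using the original queries. This completes the proof of the Main Theorem. ∎

### A.4 Proof of Theorem 2

We first treat the Gaussian scheme, with $\bar K=1$. The idea is to pass a constraint on the norm through a chain of blocks of growing dimension. The last block is large enough to hide a point from $Q$ queries.

**Blocks.** Put $k=\lceil\ln M\rceil$ and $T=\lfloor10^{-9}\sqrt k\rfloor$. For $l\ge0$ let
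$$
k_l=64^lk,\qquad r_l^2=100\cdot16^l\sqrt k,\qquad \eta_l=\frac{2^{-l}}{100},\qquad N_l=\big\lceil e^{\eta_l^2k_l/8}\big\rceil.
$$
Let $S\ge2$ be the least even integer with $k_S\ge20\ln Q$. The parameter is $\mu=(\mu_0,\dots,\mu_S)$ with $\mu_l\in\mathbb R^{k_l}$, so $d=O(\ln(MQ))$.

Let $\sigma_l$ be the uniform law on the sphere of radius $r_l$ in block $l$. Below, $o(1)$ means a quantity tending to zero as $M\to\infty$, uniformly in $Q$.

We use two facts.

- A uniform unit vector in $\mathbb R^m$ has inner product above $t$ with a fixed unit vector with probability at most $e^{-mt^2/2}$.
- Let $\vartheta_1,\dots,\vartheta_J$ be i.i.d. from a law $\sigma$ supported in a centred ball of radius $\varrho$. Then
$$
\mathbf E\,\mathrm{TV}\Big(\frac1J\sum_\alpha\mathcal N(\vartheta_\alpha,I),\ \sigma*\mathcal N(0,I)\Big)\le\sqrt{e^{\varrho^2}/J}. \tag{10}
$$

To get (10), apply Cauchy–Schwarz with the standard Gaussian density $g_0$ as weight, and use $\int g_\vartheta^2/g_0=e^{\|\vartheta\|^2}$ for the shifted densities $g_\vartheta$.

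**Random points.** Draw independently $c_1,\dots,c_{M-1}$ from $\sigma_0$. For each $l<S$, draw $N_l$ pairs $(a^l_\alpha,b^l_\alpha)$ from $\sigma_l\otimes\sigma_{l+1}$. With probability $1-o(1)$ the following two properties hold.

(a) For each $l$, the normalized inner products between distinct $a^l_\alpha$, and between distinct $b^l_\alpha$, are at most $\eta_l$ in absolute value.

(b) Take $T$ observations with a mean chosen uniformly from one of these lists. Compare their law with the law obtained from the corresponding $\sigma_0$ or $\sigma_l\otimes\sigma_{l+1}$. The sum of these total variation distances, over all the lists, is $o(1)$.

For (a), the failure probability is at most $\sum_l8e^{-\eta_l^2k_l/4}$. For (b), apply (10) to the normalized sample mean, using
$$
T(r_l^2+r_{l+1}^2)\le1.7\cdot10^{-6}\,16^lk,\qquad \ln N_l\ge1.25\cdot10^{-5}\,16^lk,\qquad Tr_0^2\le10^{-7}k.
$$
Fix points with both properties.

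**Hypotheses.** Let $Y_l$ be the convex hull of the pairs $(a_\alpha^l,b_\alpha^l)$, and put $e_l=\|\mu_l\|^2/r_l^2$. Consider a convex combination with weights $t_\alpha$. By (a), both $e_l$ and $e_{l+1}$ are within $\eta_l$ of $\sum_\alpha t_\alpha^2$. Hence
$$
|e_l-e_{l+1}|\le2\eta_l\quad\text{on }Y_l. \tag{11}
$$

Let $B$ be the centred ball of radius $r_S/2$ in the last block. For $s$ on the sphere of radius $r_S$, put $B_s=\mathrm{conv}(B\cup\{s\})$. The two colours are
$$
X_j=\{c_j\}\times Y_1\times Y_3\times\cdots\times Y_{S-1}\qquad(j<M),
$$
$$
X_M=Y_0\times Y_2\times\cdots\times Y_{S-2}\times B_s .
$$
The family consists of the problems with $|\langle s,b_\alpha^{S-1}\rangle|\le r_S^2/10$ for all $\alpha$. These values of $s$ have $\sigma_S$-probability $1-o(1)$.

**Proof of (i).** Let $e'_S$ be the normalized squared norm of the component of $\mu_S$ orthogonal to $s$. Consider
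$$\Sigma=e_0-e_1+e_2-\cdots-e_{S-1}+e'_S.$$
By (11) and $\sum_l2\eta_l\le0.04$, we have $\Sigma\ge0.95$ on the first colour and $\Sigma\le0.29$ on the second.

Estimate each squared norm by its observed value minus the dimension. This gives an unbiased estimate of $\Sigma$ from one observation, with variance at most
$$\sum_l\frac{2k_l+4r_l^2}{r_l^4}\le10^{-3}$$
for large $M$. By Chebyshev's inequality, thresholding at $0.62$ has risk at most $0.01$.

**Proof of (ii).** Draw $s\sim\sigma_S$ and consider two priors.

- For the first colour, choose $j$ and the generating points of $Y_1,Y_3,\ldots$ uniformly and independently.
- For the second colour, choose the generating points of $Y_0,Y_2,\ldots$ in the same way, and put $\mu_S=s$.

By (b), under both priors the law of $T$ observations is within $o(1)$ of the law obtained from $\bigotimes_l\sigma_l$.

Run the test with a reference oracle in which $B_s$ is replaced by $B$. This run sees $s$ only through the data. Its probabilities of accepting $H_M$ under the two priors therefore differ by $o(1)$.

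The projections of a point $y$ onto $B$ and onto $B_s$ coincide unless $\langle y,s\rangle>\|y\|r_S/2$. Let $\mathcal E$ be the event that this inequality holds for the last block of some query in the reference run. Outside $\mathcal E$, the true run and the reference run agree.

When $s$ is independent of the data, as under the first prior, $\mathrm{Prob}(\mathcal E)\le Qe^{-k_S/8}=o(1)$.

Under the second prior, compare with the experiment in which $\mu_S$ is replaced by zero. In that experiment $s$ is independent of the data, and the likelihood ratio has second moment $e^{Tr_S^2}$. Since $Tr_S^2\le10^{-7}k_S$, Cauchy–Schwarz gives
$$
\mathrm{Prob}(\mathcal E)\le\big(Qe^{-k_S/8+Tr_S^2}\big)^{1/2}=o(1).
$$

The two average error probabilities thus sum to at least $1-o(1)$. Discarding the values of $s$ outside the family changes this by $o(1)$. For large $M$, some problem in the family has risk at least $0.4$.

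**The other schemes.** Embed the Gaussian problem isometrically by $\mu\mapsto(\mu,-\mu)/\sqrt2$. Then apply the maps of A.3, with simulation error at most $0.01$.

The coordinates of the embedded parameter sum to zero, so both maps are similarities on its range. Queries to the new sets can therefore be answered by queries to the old ones. The parameters $\beta$ and $\theta$ are polynomial in $d$, and the ratio bound is $3$. Claims (i) and (ii) follow, with $\bar K=1$ in the Poisson scheme and $\bar K=\theta$ in the Discrete scheme. ∎
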